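\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\symm}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathsf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\setC}{\mathsf{C}}
\newcommand{\setE}{\mathsf{E}}
\newcommand{\setH}{\mathsf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
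\newcommand{\ce}{\mathtt{e}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}

\title{The optimal oracle complexity of conditional gradient methods\\ under conic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many linear minimization calls are needed to find a feasible $\eps$-solution of a convex problem with a conic constraint. For a $d$-dimensional cone with barrier parameter $\nu$, the answer is $\Theta\big(d\log(1+\nu\rho^2\Delta^2/(d\eps^2))\big)$, apart from a start-up term. Here $\Delta$ is the suboptimality of a reference point and $\rho$ is a one-sided width. Neither has to be known. In packing and covering semidefinite programs, $\rho=1$ and $\Delta$ is the absolute optimal value. The result then improves the bound $\tilde O(\nu\Omega_g^2/\eps^2)$ of Dvurechensky, Iommazzo, Shtern and Staudigl in two ways: the range $\Omega_g$ of the objective leaves the leading term, and the dependence on $1/\eps$ is eventually logarithmic. We also show that for general data their bound cannot hold without a width factor. Our lower bound covers randomized methods and, for bounded $\rho$, is tight already for the semidefinite cone.
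\end{abstract}

\section{Introduction}

This paper concerns the number of calls to a linear minimization oracle (LMO) for a compact convex set $\X$ that are needed to solve
\begin{equation}\label{eq:P}\tag{P}
\Opt:=\min_x\ g(x)\quad\text{s.t. } x\in\X,\ \cP(x)\in\K .
\end{equation}
The function $g$ is convex, the map $\cP$ is affine, and $\K$ is a $d$-dimensional convex cone with a logarithmically homogeneous barrier of parameter $\nu$. Dvurechensky, Iommazzo, Shtern and Staudigl \cite{DISS} follow the central path of \eqref{eq:P} by conditional gradient (CndG) steps. Their main theorem states that $\tilde O(\nu\Omega_g^2/\eps^2)$ steps produce a feasible point of value at most $\Opt+\eps$, where $\Omega_g$ is the range of $g$ on $\X\cap\dom g$. We show that the optimal order is
\begin{equation}\label{eq:rate}
d\log\Big(1+\frac Md\Big),\qquad M:=\frac{\nu\rho^2\Delta^2}{\eps^2}.
\end{equation}
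The parameters refer to any feasible point $\bar x$ with $g(\bar x)\le\Opt+\Delta$. The number $\rho\ge1$ only has to satisfy \emph{one} of the inequalities $\cP(s)\preceq\rho\cP(\bar x)$ and $\cP(s)\succeq-\rho\cP(\bar x)$ throughout $\X$. The first two examples below are model problems of \cite{DISS}. The third shows why $\rho$ has to appear.

\begin{example}[Packing SDP]
Let $\X$ consist of the positive semidefinite matrices of bounded trace, let $g$ be linear, and let $\cP(x)_i=1-\tr(A_ix)$ with $A_i\succeq0$. The choice $\bar x=0$ gives $\rho=1$ and $\Delta=|\Opt|\le\Omega_g$. The difference can be large. For the MaxCut relaxation of a star on $n$ vertices, with trace bound $n$, we have $|\Opt|=n-1$ and $\Omega_g=n^2/4$.
\end{example}

\begin{example}[Covering SDP]
Let $g(x)=\sum_ix_i$ and $\cP(x)=\sum_ix_iA_i-I$ with $A_i\in\symm^p_+$. Let $\X=\{x\ge0: g(x)\le R\}$ with $R\ge2\Opt$. Taking for $\bar x$ twice an optimal solution gives $\rho=1$ and $\Delta=\Opt$, whereas $\Omega_g=R$. At relative accuracy $\delta$, the quantity \eqref{eq:rate} is of order $p^2\log(1+1/(p\delta^2))$.
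\end{example}

\begin{example}[A width factor is necessary]\label{ex:counter}
Let $\K=\{(\tau,v)\in\R\times\R^k:\norm v\le\tau\}$ with barrier $-\log(\tau^2-\norm v^2)$, let $\cP$ be the identity, and let $g(\tau,v)=\tau$. Let $\X$ have the vertices $x^0=(1,0)$ and $s_i=(0,ke_i-\mathbf 1)$, $i=1,\dots,k$. Then $\nu=2$, $\Omega_g=1$, $\Opt=0$, and $x^0$ minimizes the barrier on $\X$. A convex combination of vertices that omits $s_i$ has $v_i=-(1-\tau)$, so it is feasible only if $\tau\ge1/2$. With an oracle that returns vertices, a CndG method started at $x^0$ therefore needs $k$ calls to reach accuracy $1/3$.

Since $k$ is arbitrary, \cite[Theorem 3.3]{DISS} does not hold in the stated generality. The step that fails is the estimate of the local norm in \cite[Lemma 5.1]{DISS}. That estimate is valid for answers $s$ with $\cP(s)\in\K$, but the oracle may return other points.
\end{example}

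\paragraph{Our approach}
We use two algorithms. The first is a homotopy method whose iterations cost the same as those of \cite{DISS}. It calls the LMO with a slightly \emph{tilted} multiplier. The tilt charges every point of $\X$ for an affine upper bound on its local norm, so the oracle returns a distant point only if that point promises proportionally more progress. This gives the rate $M$. The second algorithm stores the answers and cuts in the space of multipliers through the centroid of a log-concave measure built from the dual barrier. Self-concordance concentrates this measure by a factor $\sqrt{\nu/d}$ in every direction in which a cut can occur. This produces the factor $\nu/d$ inside the logarithm.

\paragraph{Comparison to the literature}
The CndG methods of \cite{YFLC,LRZ} need $O(\eps^{-2})$ calls, depend on the diameter of $\X$, and return approximately feasible points. Our step size is the one used in \cite{DOSSS,ZF,DISS}. Width-free bounds of order $\nu/\delta^2$ are known for packing and covering over the orthant \cite{GK,GKPV} and over the semidefinite cone \cite{EM}. Those papers, like \cite{BSS}, weigh the progress offered by an atom against a linear measure of its size. The tilt carries this idea over to \eqref{eq:P}. Sparsifiers of size $O(\nu/\delta^2)$ for a given conic sum are due to Saunderson \cite{Sau} for a class of barriers, and to Liu and Friedland in general; see \cite[Section 3.5]{Fri}. For the semidefinite cone, multiplicative weights replace $\nu$ by $\log\nu$, but require a two-sided width \cite{AK}.

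Cutting planes applied to the dual \cite{Lev,New,BV}, with primal recovery \cite{NOR}, give bounds of the form $d\log(C/\eps)$, where $C$ depends on the size of the data; see also \cite{LogLMO} for logarithmic LMO complexity. For the orthant, where $\nu=d$, \eqref{eq:rate} is of this known form. A transition of the shape \eqref{eq:rate} was recently established for Lipschitz and smooth convex minimization and related problems \cite{AllDim}. To our knowledge, it has not been obtained in terms of a barrier parameter. Our lower bound combines the sparsity argument of \cite{Jag,Lan} with the nested intervals of \cite{NY} and the bit-guessing analysis of \cite{BGP}.

\paragraph{Main Results}
\begin{itemize}
\item The tilted homotopy method has strictly feasible iterates, tolerates an inexact oracle, and stops after $O(M)$ calls plus a start-up term (Theorem~\ref{th:homotopy}). It does not require $\Omega_g<\infty$.
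\item Together with the second algorithm, it attains the order \eqref{eq:rate} on every instance of \eqref{eq:P}, again up to a start-up term (Theorem~\ref{th:main}).
\item No randomized method improves on \eqref{eq:rate} by more than a constant factor in the worst case (Theorem~\ref{th:lower}).
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects the assumptions. Sections~\ref{sec:algo} and~\ref{sec:ext} describe the algorithms and state the results. The upper bounds are proved in Section~\ref{sec:analysis}, and the lower bounds in Section~\ref{sec:lower} and Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}

The spaces $\setE$ and $\setH$ are Euclidean and finite-dimensional. The cone $\K\subset\setH$ is closed, convex and pointed, with nonempty interior and dual cone $\K^*$. We write $u\preceq v$ if $v-u\in\K$. Standard deviation is denoted by $\sd$ and the nuclear norm by $\norm\cdot_*$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

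\subsection{Self-Concordant Barriers}

We are given a standard self-concordant barrier $f$ on $\Int\K$ with $f(\lambda u)=f(u)-\nu\log\lambda$ for $\lambda>0$. Necessarily $\nu\ge1$. Put $\norm h_u=f''(u)[h,h]^{1/2}$. The following facts hold for $u\in\Int\K$; see \cite[Section 2.3]{NN} and \cite[Theorems 5.1.5, 5.1.9 and 5.1.14]{Nes}:
\begin{align}
&\inner{-f'(u),u}=\norm u_u^2=\nu,\label{eq:hom}\\
&\norm h_u\le\inner{-f'(u),h}&&\text{if }h\in\K,\label{eq:cone}\\
&u+h\in\Int\K,\quad f(u+h)\le f(u)+\inner{f'(u),h}-r-\log(1-r)&&\text{if }\norm h_u\le r<1.\label{eq:descent}
\end{align}
By \eqref{eq:cone}, $-f'(u)\in\K^*$ and $f$ is nonincreasing along $\K$.

The conjugate $f_*(y)=\sup_u\{-\inner{y,u}-f(u)\}$ is a barrier of the same kind and parameter for $\K^*$. Every $y\in\Int\K^*$ equals $-f'(u)$ for some $u\in\Int\K$, and then $f_*''(y)^{-1}=f''(u)$ \cite[Section 2.4]{NN}. Thus \eqref{eq:cone} can be written as
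\begin{equation}\label{eq:dualcone}
\inner{f_*''(y)^{-1}h,h}\le\inner{y,h}^2\qquad(y\in\Int\K^*,\ h\in\K).
\end{equation}
To allow barriers with $\nu>\dim\setH$, we set $d:=\max\{\dim\setH,\nu\}$.

\subsection{The Optimization Problem}

Write $\D=\X\cap\dom g$, $\setC=\{x\in\D:\cP(x)\in\Int\K\}$, $F=f\circ\cP$, and
\[
\cL(s,y)=g(s)-\inner{y,\cP(s)}.
\]

\begin{assumption}
The set $\X\subset\setE$ is compact and convex, $g$ is closed, proper and convex, and $\cP:\setE\to\setH$ is affine. A point $x^0\in\setC$ is given.
\end{assumption}

\begin{assumption}
For any $c\in\setE$, the LMO returns a minimizer of $\inner{c,\cdot}+g$ over $\X$. In particular, one call minimizes $\cL(\cdot,y)$.
\end{assumption}

A point $z\in\D$ is \emph{feasible} if $\cP(z)\in\K$. It is an \emph{$\eps$-solution} if moreover $g(z)\le\Opt+\eps$. The algorithms take a positive number $\eta_0\ge g(x^0)-\Opt$ as input. One LMO call provides $\eta_0=g(x^0)-\min_\X g\le\Omega_g$; if this is zero, then $x^0$ is optimal. For the analysis we also fix $\Lambda\ge1$ with
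\begin{equation}\label{eq:Lambda}
\cP(z)\preceq\Lambda\cP(x^0)\quad\text{for all feasible }z.
\end{equation}
Such a number exists by compactness. Monotonicity and homogeneity of $f$ give $F(x^0)-\inf_\setC F\le\nu\log\Lambda$.

To treat packing and covering constraints together, fix a decomposition $\K=\K_1\times\K_2$ and put $J(u_1,u_2)=(u_1,-u_2)$. Either factor may be absent, so $J=\Id$ and $J=-\Id$ are always allowed. The map $J$ is self-adjoint, and $y-Jy\in\K^*$ for all $y\in\K^*$.

\begin{definition}\label{def:adm}
A pair $(\rho,\Delta)$ with $\rho\ge1$ and $0<\Delta\le\eta_0$ is \emph{admissible} if some feasible $\bar x$ satisfies
\[
g(\bar x)\le\Opt+\Delta\qquad\text{and}\qquad\rho\cP(\bar x)+J\cP(s)\in\K\quad\text{for all }s\in\X .
\]
\end{definition}

This places no restriction on the problem: with $\bar x=x^0$, the pair $(\rho,\eta_0)$ is admissible for all large $\rho$. From now on we fix an admissible pair and an accuracy $0<\eps\le\Delta$. We define $M$ by \eqref{eq:rate} and put
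\[
\ell:=\log(2\Lambda\eta_0/\Delta),\qquad b:=\rho\cP(\bar x),\qquad \cQ(s):=2b+J\cP(s).
\]
The number $\ell$ measures the quality of the start and does not depend on $\eps$. Neither algorithm uses $\rho$, $\Delta$, $\Lambda$ or $\bar x$.

\begin{lemma}\label{lem:split}
For every $s\in\X$ there are $u^+,u^-\in\K$ with $\cP(s)=u^+-u^-$ and $\cQ(s)=u^++u^-$.
\end{lemma}
\begin{proof}
Both $b=(b_1,b_2)$ and $(v_1,v_2):=b+J\cP(s)$ lie in $\K_1\times\K_2$. Take $u^+=(v_1,b_2)$ and $u^-=(b_1,v_2)$.
\end{proof}

\section{Algorithm}\label{sec:algo}

\subsection{The Tilted CndG Solver}

For fixed $t>0$, Algorithm~\ref{alg:TCG} decreases the potential $\Phi_t:=F+tg$. The usual CndG step would minimize $\cL(\cdot,y)$ with $y=-f'(\cP(x))/t$. We use the multiplier $y-\theta Jy$ instead, and find $\theta$ by backtracking. When $J=\pm\Id$, this amounts to calling the usual oracle with the homotopy parameter $t/(1\mp\theta)$.

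\begin{algorithm}[ht]
\caption{$\texttt{TCG}(x,t,\theta)$}\label{alg:TCG}
\begin{algorithmic}
\State \textbf{Input:} $x\in\setC$, $t>0$, $\theta\in(0,1/2]$. Put $\eta=\nu/t$.
\Loop
\State Put $y=-f'(\cP(x))/t$ and $\hat y=y-\theta Jy$.
\State Obtain $s\in\D$ with $\cL(s,\hat y)\le\min_\D\cL(\cdot,\hat y)+\eta$. Put $\Gamma=g(x)-\cL(s,\hat y)$.
\State \textbf{if} $\Gamma\le2\eta$ \textbf{then return} $(x,\theta)$.
\State Put $G=t\,[\cL(x,y)-\cL(s,y)]$ and $\ce=\max\{1,\norm{\cP(s)-\cP(x)}_{\cP(x)}\}$.
\If{$G\ge\theta\ce$}
\State Take the step $x\leftarrow x+\alpha(s-x)$ with $\alpha=G/(\ce(\ce+G))$.
\Else
\State $\theta\leftarrow\theta/2$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The next two propositions are proved in Section~\ref{sec:inner}.

\begin{proposition}\label{prop:step}
All iterates of $\texttt{TCG}$ lie in $\setC$, and every step lowers $\Phi_t$ by at least $\theta^2/3$. The tilt is halved only if $\theta>1/T(\eta)$, where $T(\eta):=\rho(13+4\Delta/\eta)$.
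\end{proposition}

\begin{proposition}\label{prop:stop}
The point returned by $\texttt{TCG}$ satisfies $g(x)-\Opt\le3\eta$ and $\Phi_{2t}(x)-\inf_\setC\Phi_{2t}\le6\nu$.
\end{proposition}

\subsection{Updating the Homotopy Parameter}

The outer loop doubles $t$ and passes both the point and the tilt to the next stage.

\begin{algorithm}[ht]
\caption{$\texttt{TiltedHomotopy}(x^0,\eta_0,\eps)$}\label{alg:hom}
\begin{algorithmic}
\State Put $x=x^0$, $\theta=1/2$ and $I=\lceil\log_2(3\eta_0/\eps)\rceil$.
\For{$i=0,\dots,I$}
\State Put $\eta_i=2^{-i}\eta_0$ and $t_i=\nu/\eta_i$, and update $(x,\theta)\leftarrow\texttt{TCG}(x,t_i,\theta)$.
\EndFor
\State \textbf{return} $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:homotopy}
Algorithm~\ref{alg:hom} returns an $\eps$-solution. Its number of LMO calls is
\[
O\Big(\frac{\nu\rho^2\Delta^2}{\eps^2}+\rho^2\Big[\nu\log\frac{2\eta_0}{\Delta}+F(x^0)-\inf_\setC F\Big]\Big)=O(M+\nu\rho^2\ell).
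\]
\end{theorem}

\begin{remark}
The proof uses only the decrease of $\Phi_t$, so $\alpha$ may also be chosen by exact line search.
\end{remark}

\section{Modifications and Extensions}\label{sec:ext}

\subsection{Storing the Answers of the Oracle}

When $M>d$, it pays to keep all answers. In this section the LMO is exact. For a finite set $S\subset\D$ containing $x^0$, consider the restricted master problem of column generation,
\begin{equation}\label{eq:master}
\overline g(S):=\min\Big\{\sum_{s\in S}\lambda_sg(s):\ \lambda\ge0,\ \sum_{s\in S}\lambda_s=1,\ \sum_{s\in S}\lambda_s\cP(s)\in\K\Big\}.
\end{equation}
Solving it takes no LMO calls. An optimal $\lambda$ gives a feasible point $z(S)=\sum_s\lambda_ss$ with $g(z(S))\le\overline g(S)$.

To choose the queries, define the probability density
\begin{equation}\label{eq:prior}
\pi(y)\propto\exp\big(-\beta f_*(y)-\gamma\inner{y,\cP(x^0)}\big),\qquad\beta=1+\frac d\nu,\quad\gamma=\frac{\dim\setH+\beta\nu}{\eta_0}\le\frac{3d}{\eta_0},
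\end{equation}
on $\Int\K^*$. All its moments are finite, because $e^{-\beta f_*}$ grows at most polynomially and $\cP(x^0)\in\Int\K$. Let $Y,Y'$ be independent with density $\pi$, and let $\mu$ be the law of $Y-Y'$. The density of $\mu$ is even. It is also log-concave, being a convolution of log-concave densities.

\begin{algorithm}[ht]
\caption{$\texttt{BarrierCentroid}(x^0,\eta_0,\eps)$}\label{alg:cent}
\begin{algorithmic}
\State Put $S=\{x^0\}$, $\underline g=-\infty$ and $W_0=\setH$.
\For{$k=1,2,\dots$}
\State Let $y_k$ be the centroid of $\mu$ restricted to $W_{k-1}$.
\If{$y_k\notin\K^*$}
\State Choose $a_k\in\K$ with $\inner{y_k,a_k}<0$.
\Else
\State Obtain a minimizer $s_k$ of $\cL(\cdot,y_k)$ over $\D$ and add it to $S$.
\State Put $a_k=-\cP(s_k)$ and $\underline g\leftarrow\max\{\underline g,\cL(s_k,y_k)\}$.
\State \textbf{if} $\overline g(S)-\underline g\le\eps$ \textbf{then return} $z(S)$.
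\EndIf
\State Put $W_k=\{y\in W_{k-1}:\inner{y-y_k,a_k}\ge0\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cent}
Algorithm~\ref{alg:cent} returns an $\eps$-solution after at most
\[
1+30d+5d\log\max\Big\{1,\ \frac{48\Lambda\rho\eta_0}{\eps}\sqrt{\frac\nu d}\Big\}
\]
iterations.
\end{proposition}

\begin{remark}
These iterations are much more expensive than CndG steps, and we bound only their number. The proof works for any $y_k$ such that each halfspace containing $y_k$ carries at least a third of $\mu(W_{k-1})$. Approximate centroids obtained by sampling \cite{BV,LV} can therefore be used.
\end{remark}

\subsection{The Optimal Complexity}

Our main theorem combines the two methods.

\begin{theorem}\label{th:main}
Run Algorithms~\ref{alg:hom} and~\ref{alg:cent} side by side, alternating their LMO calls, until one of them stops. The output is an $\eps$-solution of \eqref{eq:P}. For every admissible pair $(\rho,\Delta)$ with $\Delta\ge\eps$, the number of calls is
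\[
O\Big(d\log\Big(1+\frac{\nu\rho^2\Delta^2}{d\,\eps^2}\Big)+\ell\min\{M,d\}\Big).
\]
If $\ell=O(1)$, the second term is absorbed by the first.
\end{theorem}

For the converse, an \emph{LMO method} is a possibly randomized algorithm that knows all the data except $\X$. It may query arbitrary vectors $c$ and compute without limit between calls. It outputs a convex combination of $x^0$ and the answers. This form of output is forced on any method that always returns a point of $\X$, since the convex hull of these points is itself consistent with the answers.

\begin{theorem}\label{th:lower}
There are absolute constants $c,p_0>0$ with the following property. Let $\rho\ge1$ and $0<\eps\le\min\{1/2,c\rho\}\Delta$. In each case below there is a finite family of instances, with linear $g$ and $\cP$, with $\Omega_g=\eta_0=\Delta$, and with $(\rho,\Delta)$ admissible. Every LMO method that finds an $\eps$-solution of each member with probability at least $1/2$ needs $c\,d\log(1+M/d)$ calls in the worst case.
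\begin{itemize}
\item[(a)] The numbers $\nu\ge2$ and $d\ge\max\{\nu,4\}$ are arbitrary. The cone has dimension at most $d$ and barrier parameter at most $\nu$, and $\Lambda=2$.
\item[(b)] The cone is $\symm^p_+$ with $p\ge p_0$, so that $\nu=p$ and $d=p(p+1)/2$. Here $J=-\Id$ and $\Lambda=\rho$.
\end{itemize}
\end{theorem}

In case (a) we have $\ell=\log4$, so the two theorems agree up to a constant factor in all of $d$, $\nu$, $\rho$ and $\Delta/\eps$. In case (b) they agree whenever $\rho$ is bounded.

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Analysis of Procedure \texttt{TCG}}\label{sec:inner}

Consider one pass through the loop at a point $x\in\setC$. By \eqref{eq:hom}, $\inner{y,\cP(x)}=\eta$. Moreover,
\[
\hat y-\tfrac12y=(\tfrac12-\theta)y+\theta(y-Jy)\in\K^*.
\]
The choice of $s$ gives $\cL(z,\hat y)\ge g(x)-\Gamma-\eta$ for all $z\in\D$. Hence
\begin{equation}\label{eq:key}
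0\le\tfrac12\inner{y,\cP(z)}\le g(z)-g(x)+\Gamma+\eta\qquad\text{for all feasible }z.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
If a step is taken, then $0<\alpha\le\alpha\ce<1$. By \eqref{eq:descent} and the convexity of $g$, the new point lies in $\setC$ and $\Phi_t$ drops by at least
\[
\alpha G+\alpha\ce+\log(1-\alpha\ce)=\frac G\ce-\log\Big(1+\frac G\ce\Big)\ge\theta-\log(1+\theta)\ge\frac{\theta^2}3 .
\]

Now suppose that $\Gamma>2\eta$ and $\theta\le1/T(\eta)$. We must show that $G\ge\theta\ce$. Since $\cL(s,\hat y)=\cL(s,y)+\theta\inner{y,J\cP(s)}$, we have
\[
G/t=\Gamma-\eta+\theta\inner{y,J\cP(s)}.
\]
Lemma~\ref{lem:split} and \eqref{eq:cone} give $\norm{\cP(s)}_{\cP(x)}\le t\inner{y,\cQ(s)}$. Also $1\le\norm{\cP(x)}_{\cP(x)}=\sqrt\nu\le t\eta$. Therefore
\[
\ce/t\le\eta+2\inner{y,b}+\inner{y,J\cP(s)}.
\]
The term $\inner{y,J\cP(s)}$, over which we have no control, cancels in $G-\theta\ce$. Inequality \eqref{eq:key} at $z=\bar x$, together with $g(x)\ge\Opt$, gives $\inner{y,b}\le2\rho(\Delta+\Gamma+\eta)$. Using $\eta<\Gamma/2$ and $\rho\ge1$, we obtain
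\begin{align*}
\frac{G-\theta\ce}t&\ge\Gamma-\eta-\theta\big[\eta+4\rho(\Delta+\Gamma+\eta)\big]\\
&\ge\frac\Gamma2-\theta\,\frac\Gamma2\Big[1+12\rho+\frac{4\rho\Delta}\eta\Big]\ge\frac\Gamma2\big(1-\theta T(\eta)\big)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
At termination $\Gamma+\eta\le3\eta$. Inequality \eqref{eq:key} at an optimal $z$ gives $g(x)\le\Opt+3\eta$. For $z\in\setC$, homogeneity and convexity of $f$, followed by \eqref{eq:key}, yield
\[
F(z)+\nu\log2=f\big(\tfrac12\cP(z)\big)\ge F(x)+\nu-\tfrac t2\inner{y,\cP(z)}\ge F(x)-t\big(g(z)-g(x)\big)-2\nu .
\]
Thus $\Phi_t(z)\ge\Phi_t(x)-3\nu$. Adding $tg(z)\ge tg(x)-3\nu$ gives the second claim.
\end{proof}

\subsection{Analysis of the Outer Loop and Proof of Theorem~\ref{th:homotopy}}

The numbers $T_i=T(\eta_i)$ increase with $i$. By Proposition~\ref{prop:step}, $\theta\ge1/(2T_i)$ throughout stage $i$. So each step in that stage lowers $\Phi_{t_i}$ by at least $1/(12T_i^2)$, and the whole run contains at most $\log_2T_I$ halvings.

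At the start, $\Phi_{t_0}(x^0)-\inf_\setC\Phi_{t_0}\le\nu+F(x^0)-\inf_\setC F$, and $T_0\le17\rho$. Every later stage begins within $6\nu$ of the infimum of its potential, by Proposition~\ref{prop:stop}. Each call results in a step, a halving, or the end of a stage. The number of calls is therefore at most
\[
12(17\rho)^2\big(\nu+F(x^0)-\inf_\setC F\big)+72\nu\sum_{i=1}^IT_i^2+\log_2T_I+I+1 .
\]
Since $\eps/6<\eta_I\le\eps/3$, we have $\sum_iT_i^2=O(\rho^2I+\rho^2\Delta^2/\eps^2)$. Also $I=O(\log(2\eta_0/\Delta)+\Delta^2/\eps^2)$. This proves the bound. The output is an $\eps$-solution because $3\eta_I\le\eps$.\qed

\subsection{Analysis of Procedure \texttt{BarrierCentroid}}

We use two classical facts about log-concave densities. The first is Gr\"unbaum's inequality: each halfspace containing the centroid has probability at least $1/e$ \cite[Lemma 5.12]{LV}. The second is the Brascamp--Lieb inequality \cite{BL,BobL}: if $Y$ has density $e^{-V}$ on an open convex set, with $V$ of class $C^2$ and $V''\succ0$, then $\Var\inner{Y,h}\le\Ex\inner{V''(Y)^{-1}h,h}$.

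\begin{lemma}\label{lem:prior}
Let $Y$ have the density \eqref{eq:prior}, and let $\bar y=\Ex Y\in\K^*$. Then:
\begin{itemize}
\item[(i)] $\inner{\bar y,\cP(x^0)}=\eta_0$;
\item[(ii)] $\sd\inner{Y,h}\le\sqrt{\nu/d}\,\inner{\bar y,h}$ for all $h\in\K$;
\item[(iii)] $\mu(w+rB)\ge e^{-\gamma\inner{w,\cP(x^0)}}r^d\mu(B)$ for all $w\in\K^*$, $r\in(0,1]$ and Borel sets $B$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By the homogeneity of $f_*$, the normalizing integral in \eqref{eq:prior}, as a function of $\gamma$, is proportional to $\gamma^{-\dim\setH-\beta\nu}$. Its logarithmic derivative is $-\Ex\inner{Y,\cP(x^0)}$, and the claim follows from the choice of $\gamma$.

(ii) The Brascamp--Lieb inequality and \eqref{eq:dualcone} give
\[
\beta\Var\inner{Y,h}\le\Ex\inner{Y,h}^2=\Var\inner{Y,h}+\inner{\bar y,h}^2 ,
\]
and $\beta-1=d/\nu$.

(iii) Since $f_*$ is nonincreasing along $\K^*$, we have $\pi(y+w)\ge e^{-\gamma\inner{w,\cP(x^0)}}\pi(y)$ for all $y\in\setH$. The density $\psi(\xi)=\int\pi(y+\xi)\pi(y)\,dy$ of $\mu$ inherits this inequality. Being even and log-concave, it also satisfies $\psi(r\xi)\ge\psi(\xi)$. Now apply both facts to $\mu(w+rB)=r^{\dim\setH}\int_B\psi(w+r\xi)\,d\xi$.
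\end{proof}

The next lemma is the entropy argument from discrepancy theory \cite{Spe}. It is the reason for working with the difference $Y-Y'$.

\begin{lemma}\label{lem:slab}
If $a_1,\dots,a_N\in\setH$ and $\sd\inner{Y,a_k}\le\sigma_k$ for all $k$, then
\[
\mu\{\xi:|\inner{\xi,a_k}|\le12\sigma_k\text{ for }k=1,\dots,N\}\ge e^{-N/5}.
\]
\end{lemma}
\begin{proof}
We may assume that all $\sigma_k>0$. Let $Z_k(Y)$ be the integer nearest to $\inner{Y-\bar y,a_k}/(12\sigma_k)$. An integer nearest to a real number $x$ has modulus at most $4x^2$, so $\Ex|Z_k|\le1/36$. Compare the law of $Z_k$ with the distribution on $\mathbb Z$ proportional to $e^{-3|j|}$. Gibbs' inequality bounds the entropy of $Z_k$ by
\[
3\,\Ex|Z_k|+\log\frac{1+e^{-3}}{1-e^{-3}}<\frac15 .
\]
Hence $Z=(Z_1,\dots,Z_N)$ has entropy at most $N/5$. By Jensen's inequality, $\Pr[Z(Y)=Z(Y')]=\sum_z\Pr[Z=z]^2\ge e^{-N/5}$. On this event, $Y-Y'$ lies in the stated set.
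\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cent}]
Weak duality gives $\underline g\le\Opt$, so any returned point is an $\eps$-solution. Suppose that $N$ iterations have been completed without stopping. Let $S$, $\underline g$ and $\overline g=\overline g(S)$ have their current values, so that $\overline g-\underline g>\eps$.

No $a_k$ is zero. Indeed, $\cP(s_k)=0$ would give $\overline g\le g(s_k)=\cL(s_k,y_k)\le\underline g$. Gr\"unbaum's inequality therefore yields
\begin{equation}\label{eq:small}
\mu(W_N)\le(2/3)^N .
\end{equation}
To bound $\mu(W_N)$ from below, we construct a multiplier that satisfies every cut with a margin.

Put $\zeta=\eps/(4\rho\Lambda\eta_0)$. By \eqref{eq:Lambda} and Lemma~\ref{lem:prior}(i),
\[
2\zeta\inner{\bar y,b}\le\eps/2,\qquad 2\zeta\inner{\bar y,\cP(z)}\le\eps/2\quad\text{for all feasible }z .
\]
If we replace $g(s)$ by $\cL(s,2\zeta\bar y)$ in \eqref{eq:master}, the optimal value is thus at least $\overline g-\eps/2$. The modified problem satisfies Slater's condition, since $x^0\in S$. Lagrange duality provides $w\in\K^*$ with $\cL(s,w+2\zeta\bar y)\ge\overline g-\eps/2$ for all $s\in S$. We tilt this multiplier and set
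\[
y^\circ=w+2\zeta\bar y-\zeta J\bar y .
\]
Then $y^\circ-\zeta\bar y\in\K^*$, and for all $s\in S$,
\begin{equation}\label{eq:margin}
\cL(s,y^\circ)\ge\overline g-\frac\eps2+\zeta\inner{\bar y,J\cP(s)}\ge\overline g-\eps+\zeta\inner{\bar y,\cQ(s)} .
\end{equation}
Taking $s=x^0$ and using $\overline g\ge\Opt$ and $\cQ(x^0)\in\K$, we find $\inner{y^\circ,\cP(x^0)}\le\eta_0+\eps\le2\eta_0$.

Define $q_k=\inner{\bar y,a_k}$ if $y_k\notin\K^*$, and $q_k=\inner{\bar y,\cQ(s_k)}$ otherwise. We claim that
\begin{equation}\label{eq:both}
\inner{y^\circ-y_k,a_k}\ge\zeta q_k,\qquad\sd\inner{Y,a_k}\le\sqrt{\nu/d}\;q_k\qquad(k=1,\dots,N).
\end{equation}
If $y_k\notin\K^*$, the first inequality follows from $y^\circ-\zeta\bar y\in\K^*$ and $\inner{y_k,a_k}<0$, and the second is Lemma~\ref{lem:prior}(ii). Otherwise $\inner{y^\circ-y_k,a_k}=\cL(s_k,y^\circ)-\cL(s_k,y_k)$, and the first inequality follows from \eqref{eq:margin} and $\cL(s_k,y_k)\le\underline g<\overline g-\eps$. The second follows by applying Lemma~\ref{lem:prior}(ii) to the vectors $u^\pm$ of Lemma~\ref{lem:split} and adding.

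Let $B=\{\xi:|\inner{\xi,a_k}|\le12\sqrt{\nu/d}\,q_k\text{ for all }k\}$ and $r=\min\{1,\zeta\sqrt{d/\nu}/12\}$. By \eqref{eq:both}, $y^\circ+rB\subseteq W_N$. Lemmas~\ref{lem:prior}(iii) and~\ref{lem:slab}, with $\gamma\le3d/\eta_0$, now give
\[
\mu(W_N)\ge e^{-6d}\,r^d\,e^{-N/5}.
\]
Since $\log(3/2)>2/5$, comparison with \eqref{eq:small} shows that $N\le30d+5d\log(1/r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Alternating the calls costs at most a constant factor over the faster method. Note that $\min\{M,d\}\le2d\log(1+M/d)$. If $M\le d$, the claim follows from Theorem~\ref{th:homotopy} and $\nu\rho^2\le M$. If $M>d$, it follows from Proposition~\ref{prop:cent}, because $\ell\ge\log2$ and
\[
\frac{48\Lambda\rho\eta_0}{\eps}\sqrt{\frac\nu d}=24\,e^{\ell}\sqrt{\frac Md}.
\]
This proves the theorem.\qed

\section{Lower Bounds}\label{sec:lower}

We prove Theorem~\ref{th:lower}. After scaling $g$, we may take $\Delta=1$. Both cases use the same polytopes and differ only in $\cP$ and $\K$.

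\subsection{The Polytopes}

Fix integers $m,k,L\ge1$ and put $n=mk$. Assign an interval $I_w=[\alpha_w,\beta_w]$ to each binary word $w$ of length $|w|\le L$. The empty word receives $[0,1]$, and $I_{w0}$ and $I_{w1}$ are the second and fourth fifths of $I_w$. For nonempty $w$, let $A_w$ consist of the two affine functions
\[
z\mapsto3^{-|w|}(z-\alpha_w),\qquad z\mapsto3^{-|w|}(\beta_w-z).
\]
We identify them with their coefficient vectors in $\R^2$, which have norm at most $1$.

\begin{lemma}\label{lem:tree}
(i) If $|w|<L$, the convex hull of $A_{w0}\cup A_{w1}$ contains $0$, and it contains $A_{w'}$ for every extension $w'$ of $w$ with $|w'|\ge|w|+2$.

(ii) If $|\sigma|=L$, every convex combination of vectors from the sets $A_w$, with $w$ a nonempty prefix of $\sigma$, has norm at least $15^{-L}/3$.
\end{lemma}
\begin{proof}
(i) Rescale $z$ so that $I_w=[0,5]$. Up to a common positive factor, the four functions are $z-1$, $2-z$, $z-3$ and $4-z$. Those of longer words are $\pm\lambda(z-\alpha)$ with $\alpha\in[1,4]$ and $0<\lambda\le1/3$. We have
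\[
0=\tfrac14(z-1)+\tfrac14(z-3)+\tfrac12(2-z),
\]
as well as $\frac13(z-4)=\frac23(z-3)+\frac13(2-z)$ and $\frac13(1-z)=\frac13(z-3)+\frac23(2-z)$. So the hull contains $\pm\frac13(z-1)$ and $\pm\frac13(z-4)$, which suffices.

(ii) At the midpoint $z\in[0,1]$ of $I_\sigma$, each of these functions is at least $3^{-L}5^{-L}/2$. The same holds for a convex combination $a$, and $a(z)\le\sqrt2\norm a$.
\end{proof}

Let $\setE=\R\times(\R^3)^n$, with points $(\tau,v)$. Put $g(\tau,v)=\tau$ and $x^0=(1,0)$. Split the blocks $v_1,\dots,v_n$ into $m$ groups of size $k$, and write $v^j\in\R^{3k}$ for group $j$. For $a\in\R^2$, let $u(i,a)$ have $i$-th block $(1,a)$ and all other blocks zero. Put
\[
\bar u=\frac1n\sum_{i=1}^nu(i,0),\qquad s(i,a)=\big(0,\,u(i,a)-\bar u\big).
\]
For words $\sigma_1,\dots,\sigma_n$ of length $L$, let $\X_\sigma$ be the convex hull of the following \emph{generators}: $x^0$, all $s(i,0)$, and all $s(i,a)$ with $a\in A_w$ for a nonempty prefix $w$ of $\sigma_i$. The origin is the average of the points $s(i,0)$. Hence $\Opt=0$ for every linear $\cP$, and $\Omega_g=\eta_0=1$.

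Order all possible generators once and for all: first $x^0$, then the points $s(i,a)$ with $a\in A_w$ by increasing $|w|$, and last the points $s(i,0)$. The oracle returns the first minimizer among the generators of $\X_\sigma$.

\begin{lemma}\label{lem:hard}
Suppose an LMO method makes at most $nL/12$ calls. Then for some $\sigma$, with probability at least $2/3$, its output $(\tau,v)$ satisfies
\begin{equation}\label{eq:far}
\norm{v^j}\ge\frac{(1-\tau)\,15^{-L}}{12\,m\sqrt k}\qquad\text{for at least $m/4$ groups }j .
\end{equation}
\end{lemma}
\begin{proof}
Draw $\sigma$ uniformly at random, and reveal its bits only when they are needed. Let $w_i$ be the revealed prefix of $\sigma_i$. The \emph{candidates} are the following points:
\begin{itemize}
\item $x^0$ and the generators that belong to nonempty prefixes of the words $w_i$;
\item for each $i$ with $|w_i|<L$, the four points $s(i,a)$ with $a\in A_{w_i0}\cup A_{w_i1}$;
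\item for each $i$ with $|w_i|=L$, the point $s(i,0)$.
\end{itemize}
By Lemma~\ref{lem:tree}(i), every generator that is not a candidate is a convex combination of candidates that precede it. So if the first minimizer among the candidates is a generator, it is the answer of the oracle.

We may therefore answer a query as follows. Find the first minimizing candidate. If it is of the first or third kind, return it. Otherwise reveal the next bit of the word $\sigma_i$ concerned. With conditional probability $1/2$ the candidate turns out to be a generator, and we return it. If not, update the candidates and repeat.

Each call reveals at most two bits in expectation. By Markov's inequality, with probability at least $2/3$ fewer than $nL/2$ bits are revealed in total. In that event, there are more than $n/2$ indices $i$ for which $s(i,0)$ is never returned. By averaging, this conclusion holds with probability at least $2/3$ for some fixed $\sigma$.

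For such an index, the output has $v_i=(1-\tau)(\lambda-1/n,\lambda a)$ with $\lambda\ge0$ and, by Lemma~\ref{lem:tree}(ii), $\norm a\ge15^{-L}/3$. Distinguishing whether or not $\lambda\le1/(2n)$, we get $\norm{v_i}\ge(1-\tau)15^{-L}/(6n)$. At least $m/4$ groups contain at least $k/4$ such indices each, since otherwise there would be fewer than $n/2$ in all. These groups satisfy \eqref{eq:far}.
\end{proof}

\subsection{The Cones}

In each case we choose $m=\Theta(\nu)$ and an integer $\bar k\ge1$ with $m\bar k=\Theta(d)$. For every $k\le\bar k$ we then define $\cP$ and $\K$ so that, with an absolute constant $c_1>0$,
\begin{equation}\label{eq:value}
\text{every feasible $(\tau,v)$ with $\tau\le1/2$ that satisfies \eqref{eq:far} has}\quad\tau>\frac{c_1\rho\,15^{-L}}{\sqrt k}.
\end{equation}

\paragraph{Case (a)}
Let $m=\max\{1,\lfloor\nu/4\rfloor\}$ and $\bar k=\lfloor(d-1)/(3m)\rfloor$. Put
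\[
\K=\Big\{(\tau,v):\sum_{j=1}^m\norm{v^j}\le\tau\Big\},\qquad\cP(\tau,v)=(\tau,\rho v/3).
\]
The dimension is $1+3mk\le d$. The dual cone has the barrier $-\sum_j\log(\tau^2-\norm{v^j}^2)$, whose conjugate is a barrier for $\K$ with parameter $2m\le\nu$. Every generator has $\sum_j\norm{v^j}\le3$, which gives $\rho\cP(x^0)\pm\cP(s)\in\K$ on $\X_\sigma$. Feasible points $z$ have $\tau\le1$, and so $\cP(z)\preceq2\cP(x^0)$. Finally, \eqref{eq:value} follows from the constraint $\tau\ge\frac\rho3\sum_j\norm{v^j}$.

\paragraph{Case (b)}
We need the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:signs}
There are absolute constants $c_0>0$ and $C_0\ge1$ such that, for $1\le k\le c_0m$, there are matrices $U_1,\dots,U_m\in\{\pm m^{-1/2}\}^{m\times3k}$ with $\sum_jU_jU_j^\top\preceq C_0kI$ and
\[
\Big\lVert\sum_{j\in S}e_j(U_jh_j)^\top\Big\rVert_*\ge\frac m{80}
\]
for all $S\subseteq\{1,\dots,m\}$ with $|S|\ge m/4$ and all unit vectors $h_j\in\R^{3k}$.
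\end{lemma}

Let $m=\lfloor p/2\rfloor$ and $\bar k=\lfloor c_0m\rfloor$, which is positive if $p_0$ is large. For a block $i$ in group $j$, let $U_{j,i}$ be the corresponding three columns of $U_j$, and let $v_{i1}$ be the first entry of $v_i$. Define
\[
\cB(v)=\sum_{j=1}^m\ \sum_{i\text{ in group }j}
\begin{pmatrix}v_{i1}e_je_j^\top&\frac12e_j(U_{j,i}v_i)^\top\\[2pt]\frac12U_{j,i}v_ie_j^\top&v_{i1}U_{j,i}U_{j,i}^\top\end{pmatrix},
\qquad\cP(\tau,v)=\tau I-\frac{\rho m}{2C_0}\cB(v),
\]
where $\cB(v)$ is padded with zeros to order $p$.

For $\norm a\le1$ and $h=(1,a)$, we have
\[
\cB(u(i,a))=\diag(e_j,U_{j,i})\begin{pmatrix}1&h^\top/2\\h/2&I_3\end{pmatrix}\diag(e_j,U_{j,i})^\top .
\]
This matrix has trace $4$, and it is positive semidefinite because $\norm h\le2$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. The diagonal blocks of $\cB(\bar u)$ are $I/m$ and $\frac1n\sum_jU_jU_j^\top$, so $\cB(\bar u)\preceq(2C_0/m)I$. It follows that $\cP(s)\preceq\rho I=\rho\cP(x^0)$ on $\X_\sigma$. Thus $(\rho,1)$ is admissible for $J=-\Id$, and we may take $\Lambda=\rho$.

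On $\X_\sigma$ the matrix $\cB(v)$ has trace zero, so its nuclear norm is twice the sum of its positive eigenvalues. At a feasible point this gives $\frac{\rho m}{2C_0}\norm{\cB(v)}_*\le2p\tau\le6m\tau$. The nuclear norm does not increase when we pass to a submatrix or multiply rows by numbers in $[0,1]$. Hence \eqref{eq:far} with $\tau\le1/2$ and Lemma~\ref{lem:signs} give
\[
\norm{\cB(v)}_*\ge\frac12\Big\lVert\sum_je_j(U_jv^j)^\top\Big\rVert_*\ge\frac12\cdot\frac m{80}\cdot\frac{15^{-L}}{24\,m\sqrt k}.
\]
The two estimates imply \eqref{eq:value}.

\subsection{Proof of Theorem~\ref{th:lower}}

Put $R=(c_1\rho/(15\eps))^2$. If $c\le c_1/15$, then $R\ge1$. Choose
\[
k=\min\{\bar k,\lfloor R\rfloor\},\qquad L=1+\lfloor\log_{225}(R/k)\rfloor .
\]
Then $225^{L-1}k\le R$, that is, $\eps\le c_1\rho15^{-L}/\sqrt k$. As $\eps\le1/2$, \eqref{eq:value} shows that no point satisfying \eqref{eq:far} is an $\eps$-solution. By Lemma~\ref{lem:hard}, the method needs more than $mkL/12$ calls.

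If $R<\bar k$, then $kL\ge R/2\ge\frac12\bar k\log(1+R/\bar k)$. Otherwise $k=\bar k$ and $L=\Omega(\log(1+R/\bar k))$. In both cases $mkL=\Omega(m\bar k\log(1+R/\bar k))$. Since $m\bar k=\Theta(d)$ and $mR=\Theta(M)$, this is $\Omega(d\log(1+M/d))$.\qed

\section{Conclusions}

For starts with bounded $\ell$, the worst-case LMO complexity of \eqref{eq:P} is $\Theta(d\log(1+M/d))$. As long as $M\le d$, it is attained by a homotopy method with ordinary CndG iterations and a tilted oracle call. Beyond that point our method needs centroids and restricted master problems. We do not know whether the same number of calls can be reached with cheap iterations, nor whether the dependence on $\ell$ is optimal.

\appendix
\section{Proof of Lemma~\ref{lem:signs}}\label{app}

Choose all signs independently and uniformly. We use two standard estimates \cite[Theorems 4.4.5 and 5.2.16]{Ver}, in which $C$ and $c'$ are absolute positive constants. First, an $a\times a'$ sign matrix has operator norm at most $C(\sqrt a+\sqrt{a'}+t)$ with probability at least $1-2e^{-t^2}$. Second, a convex $1$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $2e^{-c't^2}$.

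Take $c_0\le1$. The first estimate with $t=\sqrt m$ gives an absolute constant $C'\ge1$ such that, with probability at least $1-2(m+1)e^{-m}$,
\begin{equation}\label{eq:norms}
\norm{U_j}\le C'\ \text{ for all }j,\qquad\norm{[U_1,\dots,U_m]}\le C'\sqrt k .
\end{equation}
The second bound is the first assertion of the lemma, with $C_0=C'^2$.

Fix $S$ and unit vectors $h_j$. Let $Z=\sum_{j\in S}e_j(U_jh_j)^\top$ have singular values $\lambda_i$. In the rows indexed by $S$, the entries of $Z$ are independent and centered, with variance $1/m$ and fourth moment at most $3/m^2$. Hence $\Ex\sum_i\lambda_i^2=|S|\ge m/4$. Furthermore,
\[
\Ex\sum_i\lambda_i^4=\sum_{j,j',l,l'}\Ex\,Z_{jl}Z_{jl'}Z_{j'l}Z_{j'l'}\le6m,
\]
because only the at most $2m^3$ terms with $j=j'$ or $l=l'$ can be nonzero. H\"older's inequality gives
\[
\Ex\norm Z_*\ge\frac{(m/4)^{3/2}}{(6m)^{1/2}}\ge\frac m{20}.
\]
The nuclear norm of an $m\times m$ matrix is at most $\sqrt m$ times its Frobenius norm. So $\norm Z_*$ is a convex $1$-Lipschitz function of the signs, and $\norm Z_*\ge m/40$ except with probability $2e^{-c'm^2/1600}$.

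The unit sphere of $\R^{3k}$ has a $1/(80C')$-net of at most $(1+160C')^{3k}$ points. There are at most $2^m(1+160C')^{3km}$ choices of $S$ and of vectors $h_j$ in the net. If $c_0$ is small enough, which also forces $m\ge1/c_0$ to be large, then with positive probability \eqref{eq:norms} holds and $\norm Z_*\ge m/40$ for all these choices. By \eqref{eq:norms}, moving arbitrary unit vectors $h_j$ to their nearest net points changes $\norm Z_*$ by at most $m/80$. This proves the lemma.\qed

\end{document}
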